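# The Cost of Merging Compositional Policies in Stochastic Control Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A reach-avoid task that resists direct verification can sometimes be verified by splitting it into subtasks, each with its own policy and reach-avoid supermartingale (RASM). We ask how much such a decomposition can gain over the best single continuous policy with a single RASM. Let $T$ be the expected-time bound carried by the subtask certificates, and let $\Lambda$ be the Lipschitz constant of the closed-loop dynamics. From a given initial state, every certified composition can be merged into one policy and one RASM, with any fixed loss in probability and at verification cost $(4\Lambda)^{O(T)}$, up to polynomial factors. This is optimal up to the constant in the exponent. We construct a four-dimensional system in which two constant policies are certified at cost $O(\Lambda T)$, while every single policy requires cost $\Lambda^{\Omega(T)}$. In contrast, if the transition probabilities are Lipschitz in total variation, then merging has polynomial cost in all parameters, including the dimension.

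## 1 Introduction

Supermartingale certificates make it possible to prove that a learned controller reaches a target and avoids unsafe states with a prescribed probability. In the method of [2], a continuous policy is trained together with a reach-avoid supermartingale (RASM), and the pair is checked on a grid. The mesh of the grid shrinks as their Lipschitz constants grow, so these constants govern what can be verified.

Žikelić, Lechner, Verma, Chatterjee and Henzinger [1] made this method compositional. Their algorithm CLAPS certifies a policy for each edge of a graph of subtasks and runs the policies along a path one after another. For specifications that prescribe an order of visits, this naturally helps, as the controller has to remember its progress. However, the task in their Stochastic Nine Rooms experiment is a plain reach-avoid task. Direct verification fails on it, while a composition of three policies is certified.

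The experiment leaves two explanations open. A good single policy and certificate may exist and be hard to learn. Alternatively, composition may be a stronger proof method, in which case no learner could match it. To the best of our knowledge, the question behind this has not been studied: *can a certified composition always be replaced by one policy with one certificate, and at what cost?*

In this work we answer this question. The certificates are easy to combine, and the difficulty lies with the policies. A continuous policy has to interpolate between edge policies, and the interpolated actions may be fatal. One would like to confine them to a thin layer that trajectories miss. We show that the dynamics can locate this layer by *binary search*, that it can do essentially no better, and that smooth noise makes the search impossible.

**Contributions** We obtain three results.

1. We merge any certified composition at a cost singly exponential in its time bound, with no assumption on the noise distribution (Section 4).
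2. We reduce the cost to a polynomial when the transition probabilities are Lipschitz in total variation. This covers the Nine Rooms dynamics (Section 4).
3. We prove a matching exponential lower bound for general systems, using two constant edge policies. We also show that the single policy itself may need an exponential Lipschitz constant, however it is verified (Section 5).

## 2 Related Work

**Compositional control** Decomposition into a graph of reach-avoid tasks was proposed in [3], certified in [1], and adapted to changing dynamics in [4]. Combining a chain of controllers into one discontinuous memoryless controller goes back to Burridge, Rizzi and Koditschek [5]. Pointwise minima of certificates are also standard. Abate et al. [6] use them for supermartingales, and they separate multiple certificates from a common one when the switching is an exogenous input. Our Lemma 1 is a quantitative form of these known ideas. The rest of the paper concerns the price of making the combined policy continuous.

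**Regular policies and certificates** Pradhan and Yüksel [7] prove that Lipschitz policies are near-optimal for non-degenerate diffusions. Xue [8] obtains continuous reach-avoid certificates for a fixed system with uniformly absolutely continuous transitions. These are existence results without bounds on Lipschitz constants. We bound the policy and the certificate together, and we do not need densities.

**Lower bounds** A continuous decision rule can be forced to fail somewhere in a connected set of initial states. Lamport calls this Buridan's principle [9]. Our quantitative bounds hold for a *single* initial state, where good continuous policies do exist. Badings et al. [10] observe that the Lipschitz constant of a RASM grows with the inverse failure probability, and they introduce logarithmic RASMs to avoid this. Our bound holds at constant probability and covers those certificates too. Dong et al. [11] construct systems whose near-optimal policies need exponentially many linear pieces. That bound reflects an intricate optimal policy, whereas our task is solved by two constant policies.

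**Randomized rounding** We borrow random threshold shifts from Saks and Zhou [12], the counting of possible transcripts from adaptive data analysis [13], and random partitions by balls from metric embeddings [14].

## 3 Preliminaries

We study systems
$$x_{t+1}=f(x_t,u_t,\omega_t)$$
with states in $\mathcal X\subseteq\mathbb R^n$, actions in $\mathcal U$, and independent, identically distributed disturbances $\omega_t$. A *policy* is a continuous map $\pi:\mathcal X\to\mathcal U$. A *task* $(\mathcal X_0,\mathcal X_t,\mathcal X_u)$ consists of Borel initial, target and unsafe sets, the last two disjoint. A trajectory *succeeds* if it reaches $\mathcal X_t$ without first visiting $\mathcal X_u$.

**Assumptions** The set $\mathcal X$ is compact, $f$ is Lipschitz, and $\mathcal U$ is convex with finite diameter $D$. We write $|\cdot|$ for the $\ell_1$-norm, $L_\varphi$ for the Lipschitz constant of $\varphi$, and $\operatorname{clip}(a)=\min\{1,\max\{0,a\}\}$.

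**Definition 1 (RASM [2]).** Let $\epsilon>0$ and $\lambda>1$. A continuous $V:\mathcal X\to[0,\infty)$ is an *$(\epsilon,\lambda)$-RASM* for a policy $\pi$ and a task $(\mathcal X_0,\mathcal X_t,\mathcal X_u)$ if:

1. *Initial condition.* $V\le1$ on $\mathcal X_0$.
2. *Safety condition.* $V\ge\lambda$ on $\mathcal X_u$.
3. *Expected decrease condition.* $\mathbb E_\omega V(f(x,\pi(x),\omega))\le V(x)-\epsilon$ whenever $x\notin\mathcal X_t$ and $V(x)\le\lambda$.

By [2, Theorem 1], such a function guarantees success with probability at least $1-1/\lambda$ from each initial state. We say that it *certifies* $1-1/\lambda$. The refined bound of [1] is treated in Remarks 1 and 2.

**Verification cost** On a grid of mesh $\tau$, the verifier of [1, 2] tests expected decrease with an additional slack $\tau K$, where $K=L_V(L_f(L_\pi+1)+1)$. We call $K/\epsilon$ the *cost* of the pair $(\pi,V)$. It is the reciprocal of the mesh at which the slack uses up the margin $\epsilon$.

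**Definition 2 (Certified composition).** A *certified composition* consists of Borel regions $B_0=\mathcal X_0,B_1,\dots,B_k=\mathcal X_t$, Lipschitz policies $\pi_1,\dots,\pi_k$, and Lipschitz functions $V_1,\dots,V_k$. Each $V_i$ is an $(\epsilon_i,\lambda_i)$-RASM for $\pi_i$ and $(B_{i-1},B_i,\mathcal X_u)$, with $\epsilon_i\le1$. Its *guarantee* and its *time bound* are
$$p=\prod_{i=1}^k\Big(1-\frac1{\lambda_i}\Big),\qquad T=\sum_{i=1}^k\frac1{\epsilon_i}.$$

The composition runs $\pi_i$ until $B_i$ is reached, as CLAPS does along its chosen path. The term $1/\epsilon_i$ is the usual bound on the expected time until edge $i$ is completed or $V_i$ exceeds $\lambda_i$. Note that $k\le T$.

Let $\ell\ge1$ bound every $L_{\pi_i}$ and every $L_{V_i}/\epsilon_i$. Let $\Lambda\ge1$ bound the Lipschitz constants of all maps $x\mapsto f(x,\pi_i(x),\omega)$. We write $P_i(x,\cdot)$ for the law of the next state under $\pi_i$, and $P_i\varphi(x)$ for the expectation of $\varphi$ under this law.

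**Problem Statement** Fix a certified composition, a tolerance $0<\eta<p$, and a probability measure $\nu$ on $\mathcal X_0$. An *$\eta$-merge* is one policy with one RASM certifying at least $p-\eta$ for a task $(\mathcal X_0',\mathcal X_t,\mathcal X_u)$, where $\mathcal X_0'\subseteq\mathcal X_0$ and $\nu(\mathcal X_0')\ge1-\eta$. We seek the least cost of an $\eta$-merge.

If there is one initial state, then $\mathcal X_0'=\mathcal X_0$. For general initial sets, Theorem 3 shows that an exceptional set cannot be avoided.

## 4 Merging Certified Edge Policies

In this section we construct $\eta$-merges. Throughout, we set
$$\kappa=\frac{\eta}{4T},\qquad H=\Big\lceil\frac4\kappa\Big\rceil=\Big\lceil\frac{16T}{\eta}\Big\rceil .$$

**Challenges** There are three obstacles. First, the state does not reveal which edge is active. Second, the edge certificates say nothing about interpolated actions, so the new certificate has to prove that these actions are rarely used. Third, moving the interpolation layer changes the trajectories that are supposed to miss it. We address these in order.

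**One certificate for a switched controller** Put $p_i=\prod_{j>i}(1-1/\lambda_j)$ and $T_i=\sum_{j>i}1/\epsilon_j$, and define
$$W_i=1-p_i+p_i\frac{V_i}{\lambda_i}+\kappa\Big(\frac{V_i}{\epsilon_i}+T_i+k-i\Big),\qquad W=\min_{1\le i\le k}W_i .$$
Intuitively, $W_i$ is the risk of resuming the composition at edge $i$, plus a small charge for the remaining time. All of these functions are nonnegative and $2\ell$-Lipschitz.

**Definition 3 (Selector).** A *selector* is a Borel map $\sigma:\mathcal X\to\{1,\dots,k\}$ such that $W_{\sigma(x)}(x)\le W(x)+\kappa/2$ for all $x$. Its *switched chain* has kernel $P_\sigma(x,\cdot)=P_{\sigma(x)}(x,\cdot)$.

**Lemma 1** (Proof in Appendix A)**.** *We have $W\le1-p+\eta/2$ on $\mathcal X_0$ and $W\ge1$ on $\mathcal X_u$. For every selector $\sigma$, we have $P_\sigma W(x)\le W(x)-\kappa/2$ whenever $x\notin\mathcal X_t$ and $W(x)\le1$.*

**Removing the discontinuities** Given a selector and a width $0<\rho\le1/2$, define
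$$g(x)=\min\big\{1,\ \inf\{|x-x'|:\sigma(x')\ne\sigma(x)\}\big\},\qquad e(x)=\mathbb P_x\big[g(x_t)<2\rho\text{ for some }t<H\big],$$
where the probability refers to the switched chain. Thus $e$ is the chance of coming close to a switching boundary within $H$ steps.

We call the composition *$\Gamma$-smooth*, for $\Gamma\ge1$, if
$$|P_i(x,A)-P_i(x',A)|\le\Gamma|x-x'|\qquad\text{for all }i,\ x,\ x'\text{ and Borel sets }A.$$

**Lemma 2** (Proof in Appendix B)**.** *If $\int e\,d\nu\le\eta^2/2$, then there is an $\eta$-merge $(\pi,V)$ with margin $\epsilon$ such that*
$$L_\pi\le\ell+2D/\rho,\qquad L_V/\epsilon\le H\big(2\ell+\Lambda^H/\rho\big).$$
*For a $\Gamma$-smooth composition, $\Lambda^H/\rho$ may be replaced by $\max\{\Gamma,1/\rho\}$.*

**General systems** It remains to find a selector whose own trajectories avoid its boundaries. Below, $\mathrm{poly}$ denotes a universal polynomial.

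**Theorem 1** (Proof in Appendix C)**.** *Every certified composition has an $\eta$-merge with*
$$L_\pi\le \mathrm{poly}(\ell,D,T,1/\eta)\cdot2^H\qquad\text{and cost at most}\qquad \mathrm{poly}(\ell,D,L_f,T,1/\eta)\cdot(4\Lambda)^H .$$

The proof adds an independent random offset to each $W_i$. A trajectory learns at most one bit about a given offset per step, so in $H$ steps it is unlikely to find a layer much thinner than $2^{-H}$.

**Smooth noise** When nearby states have nearly the same transition law, the system cannot retain what it learns about the fine position of a boundary.

**Theorem 2** (Proof in Appendix D)**.** *Every $\Gamma$-smooth certified composition has an $\eta$-merge for which both $L_\pi$ and the cost are at most $\mathrm{poly}(n,\Gamma,\ell,D,L_f,T,1/\eta)$.*

Here we use a random partition whose boundaries are independent at distant places. A first visit to a neighborhood is unlikely to hit a boundary. Smoothness allows us to erase the loops between repeated visits, which reduces a later visit to a first one.

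The Nine Rooms dynamics of [1] add $0.1$ times a clipped action and triangular noise to the state. With independent noise coordinates of half-width $w$, they are $\Gamma$-smooth for $\Gamma=\max\{1,(1+0.1\ell)/w\}$. Hence, for such dynamics and a given initial distribution, composition gains at most a polynomial factor in cost.

**Remark 1 (Multiplicative RASMs).** CLAPS improves an edge guarantee to $1-\gamma^N/\lambda$, where $N=\lfloor(\lambda-1)/(L_V\Delta)\rfloor$, when steps have length at most $\Delta$ and the expected decrease takes the form $P_iV\le\gamma V$ with $\gamma\in(0,1)$ [1, Theorem 2]. Theorems 1 and 2 also hold when $p$ is the product of these guarantees, provided $\ell$ is increased by the largest value of $\ln(1/\gamma)/\Delta$ over the edges. See Appendix A.

## 5 Exponential Lower Bound for Merging

We now construct a system that performs binary search on the policy. A policy that could read the progress of the search would be able to evade it. The system therefore shrinks its search register before consulting the policy, and expands it afterwards.

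**The system** Fix $\Lambda\ge17$ and integers $C\ge8$ and $r,m\ge1$. Set
$$\alpha=\frac1{C(m+1)},\qquad M=\frac{8C}{\alpha},\qquad h=\frac1M,\qquad\beta=\frac1{2CM}.$$
A state $(j,v,y,z)$ consists of a location $j\in\{0,1,\dots,r+1,\star\}$, a position $v\in[0,1]$, a register $y\in[0,2]$, and a stored action $z\in[0,1]$. Appendix E encodes the locations as integers, so that $\mathcal X$ is a finite union of boxes in $\mathbb R^4$. The action space is $[0,1]$. Write
$$\mathbf q(v,s)=(0,v,\Lambda^{-r}s,0),\qquad \psi(y)=\operatorname{clip}\big(\max\{y/2,\ (3y-1)/2\}\big).$$
Then $\psi(1)=1$, and $\psi(y)=y/2$ for $y\le1/2$.

The disturbance consists of two independent bits, which decide the random choices in the following rules.

1. *Query.* Under action $u$, the state $(0,v,y,z)$ moves to $(1,v,y,u)$.
2. *Expansion.* For $1\le j\le r$, the state $(j,v,y,z)$ moves to $(j+1,v,\min\{\Lambda y,2\},z)$. If $j=r$, then with probability $\alpha$ the new location is $\star$ instead of $r+1$.
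3. *Update.* For $j\in\{r+1,\star\}$, let $\chi=\operatorname{clip}(3z-1)$ and $s=\chi y/2+(1-\chi)\psi(y)$. The next state is $\mathbf q(\operatorname{clip}(v+(1-2\chi)hs),s)$, except that with probability $\beta$ a *reset* to $\mathbf q(1,1)$ occurs instead.

The only initial state is $\mathbf q(0,1)$. The target and unsafe sets are
$$\mathcal X_t=\{j=\star,\ z\ge\tfrac23\},\qquad \mathcal X_u=\{j=1,\ \tfrac13\le z\le\tfrac23\}\cup\{j=1,\ v=0,\ z\ge\tfrac13\}.$$
The task has a simple solution: play $0$ until $v\ge1/2$, and play $1$ from then on.

**Theorem 3** (Proof in Appendix E)**.** *This system has $L_f\le\Lambda$, and the following statements hold.*

1. *The policies $\pi_1\equiv0$ and $\pi_2\equiv1$ form a certified composition with $8C$-Lipschitz RASMs, guarantee $p\ge1-2/C$, and time bound $T=(16C^3+2C)(r+2)(m+1)$.*
2. *For any single policy, every $(\epsilon,\lambda)$-RASM that certifies at least $4/C$ satisfies $L_V\ge\lambda\Lambda^r/C$. In particular, its cost is at least $\Lambda^r/C$.*
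3. *Every single policy that succeeds with probability greater than $2/C$ satisfies $L_\pi\ge\frac16\min\{2^m,\Lambda^r\}$.*
4. *If the initial set is enlarged to the box $\{j=0\}$, then item 1 still holds, but every single policy has success probability $0$ from some initial state.*

**Tightness** Take $C=8$ and any fixed $\eta\le1/4$. Every $\eta$-merge then certifies at least $1/2$, so items 2 and 3 apply. Since $D=1$ and we may take $\ell=64T$, Theorems 1 and 3 give the following bounds.

| Quantity | Parameters | Two edge policies | Best $\eta$-merge |
|---|---|---|---|
| Cost, for any $\Lambda\ge17$ | $m=1$ | $O(\Lambda T)$ | $\Lambda^{\Theta(T)}$ |
| $L_\pi$, with $\Lambda$ unrestricted | $r=1$, $\Lambda=17\cdot2^m$ | $0$ | $2^{\Theta(T)}$ |
| $L_\pi$, with $\Lambda=17$ | $m=r$ | $0$ | at least $2^{\Omega(\sqrt T)}$ |

The first two rows show that both bounds of Theorem 1 are optimal up to the constant in the exponent.

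**Remark 2 (Other proof rules).** The refined bound of [1] does not evade item 2, because $N=0$ for every RASM of this task. Logarithmic RASMs [10] that certify $4/C$ also need Lipschitz constant at least $\Lambda^r/C$. Both claims are proved in Appendix E. Item 3 does not depend on any proof rule.

## 6 Concluding Remarks

We determined how much a certified composition can gain over a single certified policy on a reach-avoid task. In the worst case the gain is exponential in the certified time bound, already for two constant policies. Under smooth noise it is at most polynomial.

Our upper bounds establish the existence of Lipschitz policies and certificates. They do not bound network size or training time, and the polynomial in Theorem 2 is large. We also leave one exponent open. If $\Lambda$ is fixed and the certificate is ignored, our bounds place the worst-case Lipschitz constant of the policy between $2^{\Omega(\sqrt T)}$ and $2^{O(T)}$.

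# Appendix

## A Proof of Lemma 1

On $B_{i-1}$ we have $V_i\le1$, and hence
$$W_i\le1-p_{i-1}+\kappa(T_{i-1}+k-i).\tag{1}$$
Taking $i=1$ and using $k\le T$ gives $W\le1-p+2\kappa T=1-p+\eta/2$ on $\mathcal X_0$.

Since $V_i\ge0$, we have $W_i\ge1-p_i+\kappa(T_i+k-i)$ everywhere. Comparing this with (1) for $i+1$ yields
$$W_{i+1}\le W_i-\kappa\quad\text{on }B_i,\qquad1\le i<k.\tag{2}$$
Furthermore, $\lambda_i/\epsilon_i\ge1$, so
$$V_i(x)\ge\lambda_i\quad\Longrightarrow\quad W_i(x)\ge1+\kappa.\tag{3}$$
In particular, $W\ge1$ on $\mathcal X_u$.

Now let $x\notin\mathcal X_t$ with $W(x)\le1$, and let $i=\sigma(x)$. Then $W_i(x)\le1+\kappa/2$, so $V_i(x)<\lambda_i$ by (3). We also have $x\notin B_i$. For $i=k$ this is the assumption, and for $i<k$ it follows from (2) and Definition 3. The expected decrease condition of $V_i$ therefore applies, and
$$P_iW(x)\le P_iW_i(x)\le W_i(x)-\kappa\le W(x)-\kappa/2.\qquad\square$$

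**Proof of Remark 1** Fix an edge and omit its index. Let $c=L_V\Delta$ and $\Phi(a)=a\gamma^{-a/c}$. One step increases $V$ by at most $c$. Thus, wherever the expected decrease condition applies,
$$P\,\Phi(V)\le\gamma^{-(V+c)/c}\,PV\le\Phi(V).$$
The function $U=\min\{1,\Phi(V)/\Phi(\lambda)\}$ therefore satisfies $PU\le U$ at those states. It equals $1$ where $V\ge\lambda$. Where $V\le1$, it is at most $\gamma^{(\lambda-1)/c}/\lambda\le\gamma^N/\lambda$. Its Lipschitz constant is at most
$$L_V\,\Phi'(\lambda)/\Phi(\lambda)=L_V/\lambda+\ln(1/\gamma)/\Delta .$$
Replace $V_i/\lambda_i$ by $U_i$ in the definition of $W_i$, and use the improved guarantees in $p_i$. The proof of Lemma 1 is unchanged. The later proofs use only that lemma and the nonnegativity and Lipschitz bounds of the $W_i$. $\square$

## B Proof of Lemma 2

We use two properties of $g$. If $\sigma(x)=\sigma(x')$, then $|g(x)-g(x')|\le|x-x'|$. Otherwise, both $g(x)$ and $g(x')$ are at most $|x-x'|$.

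**The policy** Fix $u_0\in\mathcal U$ and let
$$\pi(x)=u_0+\min\{1,g(x)/\rho\}\,\big(\pi_{\sigma(x)}(x)-u_0\big).$$
This lies in $\mathcal U$ by convexity. If $\sigma(x)=\sigma(x')$, then $|\pi(x)-\pi(x')|\le(\ell+D/\rho)|x-x'|$. Otherwise, both actions are within $D|x-x'|/\rho$ of $u_0$. Hence $L_\pi\le\ell+2D/\rho$.

**The certificate** Let $b=\operatorname{clip}(2-g/\rho)$, and define
$$R_0=b,\qquad R_{t+1}=\max\{b,P_\sigma R_t\},\qquad R=\frac1H\sum_{t=0}^{H-1}R_t .$$
Then $0\le b\le R_t\le1$. By induction, $R_t(x)$ is at most the probability that the switched chain from $x$ visits $\{g<2\rho\}$ by time $t$. Consequently,
$$b\le R\le e,\qquad P_\sigma R\le\frac1H\sum_{t=0}^{H-1}R_{t+1}\le R+\frac1H\le R+\frac\kappa4.\tag{4}$$

Set
$$\lambda=\frac1{1-p+\eta},\qquad V=\lambda(W+R),\qquad\epsilon=\frac{\lambda\kappa}4,\qquad \mathcal X_0'=\{x\in\mathcal X_0:e(x)\le\eta/2\}.$$
Markov's inequality gives $\nu(\mathcal X_0')\ge1-\eta$. The initial and safety conditions follow from Lemma 1 and (4).

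Suppose that $x\notin\mathcal X_t$ and $V(x)\le\lambda$. Then $W(x)\le1$, so Lemma 1 applies and gives in particular $W(x)\ge\kappa/2$. It follows that $b(x)\le R(x)<1$. Therefore $g(x)>\rho$, and $\pi(x)=\pi_{\sigma(x)}(x)$. By Lemma 1 and (4),
$$\mathbb E_\omega V(f(x,\pi(x),\omega))=P_\sigma V(x)\le V(x)-\lambda\kappa/2+\lambda\kappa/4=V(x)-\epsilon .$$

**The Lipschitz bound** We have $0\le1-R_t\le1-b\le g/\rho$. If $\sigma(x)\ne\sigma(x')$, this gives $|R_t(x)-R_t(x')|\le|x-x'|/\rho$. If $\sigma(x)=\sigma(x')=i$, then $|b(x)-b(x')|\le|x-x'|/\rho$, and so
$$|R_{t+1}(x)-R_{t+1}(x')|\le\max\big\{|x-x'|/\rho,\ |P_iR_t(x)-P_iR_t(x')|\big\}.$$
The second term is at most $\Lambda L_{R_t}|x-x'|$, so $L_{R_t}\le\Lambda^t/\rho$ by induction. In the $\Gamma$-smooth case that term is also at most $\Gamma|x-x'|$, because $R_t$ takes values in $[0,1]$. Both claimed bounds now follow from
$$L_V/\epsilon\le(4/\kappa)(2\ell+L_R)\le H(2\ell+L_R).\qquad\square$$

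## C Proof of Theorem 1

We may assume $k\ge2$. Draw $\theta$ uniformly from $[0,\kappa/2]^k$, and let $\sigma(x)$ be the least index minimizing $W_i(x)+\theta_i$. This is a selector. Define
$$c_i(x)=\min_{j\ne i}\big(W_j(x)+\theta_j\big)-W_i(x).$$
The function $c_i$ is $4\ell$-Lipschitz and does not depend on $\theta_i$.

Suppose that $g(x)<2\rho$ and $\sigma(x)=i$. Then $\theta_i\le c_i(x)$. Some $x'$ with $|x-x'|<2\rho$ has $\sigma(x')\ne i$, and hence $\theta_i\ge c_i(x')$. Thus
$$\theta_i\in[c_i(x)-8\ell\rho,\ c_i(x)].\tag{5}$$

Fix $i$, the initial state, all disturbances, and all offsets other than $\theta_i$. As $\theta_i$ varies, the selector takes at most two values at each state: $i$, and the least minimizer among the other indices. Therefore $x_t$ takes at most $2^t$ values. All of $x_0,\dots,x_{H-1}$ thus lie in a set of fewer than $2^H$ states that does not depend on $\theta_i$. The probability that (5) holds at one of these states is at most
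$$2^H\cdot\frac{8\ell\rho}{\kappa/2}\le4\ell H2^H\rho .$$

Sum over $i$, and average over the remaining randomness with $x_0\sim\nu$. By Fubini's theorem, some $\theta$ satisfies $\int e\,d\nu\le4k\ell H2^H\rho$. Lemma 2 then applies with
$$\rho=\frac{\eta^2}{8k\ell H2^H}.$$
Up to polynomial factors, it gives $L_\pi\le2^H$ and $L_V/\epsilon\le(2\Lambda)^H$. The bound on the cost follows. $\square$

## D Proof of Theorem 2

Set
$$a=\frac{\eta^2}{24n\ell\Gamma H^3},\qquad\rho=\frac{\eta^2a}{16nkH^3},\qquad\zeta=\frac{4n\rho}a .$$
Let $Q(x,d)$ denote the closed $\ell_\infty$-ball with center $x$ and radius $d$.

**A random selector** Let points arrive in a box containing every $Q(x,2a)$, $x\in\mathcal X$, according to a Poisson process that is homogeneous in space and time. Let $c(x)$ be the first point to arrive in $Q(x,a)$. Almost surely, the radius-$a$ cubes around finitely many arrivals cover $\mathcal X$, so $c$ is defined everywhere.

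Let $\sigma(x)$ be the least $i$ such that $W_i=W$ at some point of $\mathcal X\cap Q(c(x),a)$. That point is within $\ell_1$-distance $2an$ of $x$, so
$$W_i(x)-W(x)\le8an\ell\le\frac1{3H}\le\frac\kappa2 .$$
Hence $\sigma$ is a selector.

Call $x$ *cut* if the first arrival in $Q(x,a+2\rho)$ lies outside $Q(x,a-2\rho)$. If $x$ is not cut, then $c$ is constant on $\mathcal X\cap Q(x,2\rho)$, and so $g(x)\ge2\rho$. For each fixed $x$,
$$\mathbb P[x\text{ is cut}]=1-\Big(\frac{a-2\rho}{a+2\rho}\Big)^n\le\zeta .$$

Call two states *far* if their $\ell_\infty$-distance exceeds $3a$. Whether $x$ is cut depends only on the arrivals in $Q(x,2a)$, and $\sigma(x')$ depends only on those in $Q(x',a)$. So the event that $x$ is cut is independent of the values of $\sigma$ at all states far from $x$.

**First visits** Fix an initial state and a length $d\ge0$. Consider a run $y_0,\dots,y_d$ that uses prescribed policy indices at some prescribed times, and uses $\sigma(y_t)$ at the remaining *free* times $t<d$. We claim that
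$$\mathbb P\big[y_d\text{ is cut, and is far from }y_t\text{ for every free }t\big]\le\zeta.\tag{6}$$

To prove this, fix the disturbances. Each index sequence $I=(i_0,\dots,i_{d-1})$ that respects the prescription determines a nonrandom path $y^I$. The events
$$A_I=\{\sigma(y^I_t)=i_t\text{ for all free }t\}$$
partition the probability space, and the run equals $y^I$ on $A_I$. If $y^I$ satisfies the distance condition in (6), then $A_I$ is independent of the event that $y^I_d$ is cut. Summing over these $I$ proves (6).

**Repeated visits** Now consider the switched chain and fix $t<H$. By (6), the probability that $x_t$ is cut and far from all earlier states is at most $\zeta$.

Otherwise, let $s\le s'<t$ be the first and last times at which the chain is not far from $x_t$. We bound the probability that $x_t$ is cut and these times take given values $s,s'$. This event implies two things:

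- $|x_s-x_{s'}|\le6an$.
- The continuation $(x_{s'+1},\dots,x_t)$ lies in the set $E$ of sequences whose last state is cut, is far from their other states, and is far from $x_0,\dots,x_{s-1}$.

Condition on the Poisson process and on $x_0,\dots,x_{s'}$. This fixes $E$ and decides the first condition, which we may assume holds. The continuation is the switched chain with its first state drawn from $P_i(x_{s'},\cdot)$, where $i=\sigma(x_{s'})$.

Let $q_j$ be the probability of $E$ when that first state is drawn from $P_j(x_s,\cdot)$ instead. By $\Gamma$-smoothness, the conditional probability of $E$ is at most
$$q_i+6an\Gamma\le\sum_{j=1}^kq_j+6an\Gamma .$$
Each $q_j$ depends only on the Poisson process and on $x_0,\dots,x_s$. Its expectation is exactly the probability in (6) for a run of length $s+t-s'$ with index $j$ prescribed at time $s$. Hence $\mathbb E q_j\le\zeta$, and the pair $(s,s')$ contributes at most $k\zeta+6an\Gamma$.

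For each $t$ there are at most $H^2$ cases, counting the first-visit case. So the probability that one of $x_0,\dots,x_{H-1}$ is cut is at most
$$H^3(k\zeta+6an\Gamma)\le\eta^2/4+\eta^2/4 .$$
Averaging over $x_0\sim\nu$, some realization of the Poisson process satisfies $\int e\,d\nu\le\eta^2/2$. Since $1/\rho=384\,n^2k\ell\Gamma H^6/\eta^4$, the smooth case of Lemma 2 completes the proof. $\square$

## E Proof of Theorem 3

**Encoding and Lipschitz constant** Encode location $j$ by $2j$ if $2j\le r+1$, and by $2(r+1-j)+1$ otherwise. Encode $\star$ by $-1$. These integers are distinct, and each transition changes the code by at most $4$. Every step therefore has length at most $8$.

Two arguments of $f$ with different locations or different disturbance bits are at some distance $d\ge1$. Their images are at distance at most $d+16\le17d$. For a fixed location and disturbance, the query map is $1$-Lipschitz and the expansion map is $\Lambda$-Lipschitz. In the update map, $s\in[0,1]$ is $3$-Lipschitz in $(y,z)$, so the Lipschitz constant is at most $\max\{1,\ 9h+3\Lambda^{-r}\}=1$. Hence $L_f\le\Lambda$.

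**Item 1** Take $B_1=\{j=0,\ v\ge1/2\}$ and
$$\lambda_1=\lambda_2=C,\qquad\epsilon_1=\frac\beta{r+2},\qquad\epsilon_2=\frac\alpha{2(r+2)}.$$
These values give the stated $p$ and $T$. Let $A(v)=1+4C\max\{0,\frac12-v\}$, and define the certificates as follows.

| Location | $V_1$ | $V_2$ |
|---|---|---|
| $0$ | $\min\{1,2(1-v)\}$ | $A(v)$ |
| $1\le j\le r$ | $1-j\epsilon_1+4Cz$ | $A(v)-j\epsilon_2+4C(1-z)$ |
| $r+1$ | $1-(r+1)\epsilon_1+4Cz$ | $A(v)+\alpha/2+\epsilon_2+4C(1-z)$ |
| $\star$ | $1-(r+1)\epsilon_1+4Cz$ | $4C(1-z)$ |

Both functions take values in $[0,8C]$ and are $4C$-Lipschitz within each location, so they are $8C$-Lipschitz. We have $V_1\le1$ throughout location $0$, and $V_2=1$ on $B_1$. Both are at least $4C/3$ on $\mathcal X_u$.

Under $\pi_1$, the function $V_1$ drops by exactly $\epsilon_1$ at every state outside $B_1$ with $0\le j\le r$. From locations $r+1$ and $\star$, the next value is at most $1$, and it is $0$ after a reset. Its expectation is therefore at most $1-\beta=1-(r+2)\epsilon_1$, as required.

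Under $\pi_2$, the function $V_2$ drops by exactly $\epsilon_2$ when $0\le j<r$. There are three other cases.

- At $j=r$, since $A\ge1$, the expected next value is at most $A(v)-\alpha/2+\epsilon_2+4C(1-z)=V_2-\epsilon_2$.
- At $j=r+1$, the position decreases by at most $h$. The next value is at most $A(v)+4Ch=A(v)+\alpha/2\le V_2-\epsilon_2$.
- At $j=\star$, every non-target state has $V_2>C$, so no decrease is required.

**Behavior of a single policy** Fix a policy $\pi$. Call a state at location $0$ a *query*. It is *low*, *middle* or *high* according as the value of $\pi$ there is below $1/3$, in $[1/3,2/3]$, or above $2/3$. A *round* consists of the $r+2$ steps from one query to the next.

A middle query leads to $\mathcal X_u$ in one step. The round of a low query cannot reach the target. The round of a high query reaches it only through $\star$, which is drawn with probability $\alpha$. For $s\in[0,1]$, in the absence of a reset, the query after $\mathbf q(v,s)$ is
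$$\mathbf q\big(\operatorname{clip}(v+h\psi(s)),\psi(s)\big)\ \text{ if it is low},\qquad\mathbf q\big(\operatorname{clip}(v-hs/2),s/2\big)\ \text{ if it is high}.\tag{7}$$

Consider the queries $\mathbf q(ih,1)$ for $0\le i\le M$. If all of them are low, then no other query is ever visited, and the success probability is $0$. Otherwise, let $i$ be the least index whose query is not low. The system visits this query before the target with probability at least $1-M\beta$. If the query is middle, or if $i=0$, then the next state is unsafe, so the success probability is at most $M\beta<2/C$.

In items 2 and 3 the success probability exceeds $2/C$. We may thus assume that, with $v_1=ih$, the query $\mathbf q(v_1,1)$ is high and $\mathbf q(v_1-h,1)$ is low.

**Item 2** Let $U=\min\{1,V/\lambda\}$ and $\delta=L_U\Lambda^{-r}$. Then $U=1$ on $\mathcal X_u$, and $U$ does not increase in expectation at any non-target state. Hence, if a fixed path of non-target states from $x$ to $x'$ has probability at least $1-\xi$, then
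$$U(x)\ge(1-\xi)U(x')\ge U(x')-\xi.\tag{8}$$

By continuity of $\pi$, there is $s\in(0,1)$ such that $\mathbf q(v_1-hs,1)$ is middle. The function $U$ equals $1$ there, so
$$U(\mathbf q(v_1-hs,s))\ge1-\delta .$$
Let $z=\pi(\mathbf q(v_1,1))>2/3$. From $(1,v_1,2s\Lambda^{-r},z)$, the system moves to $\mathbf q(v_1-hs,s)$ through non-target states unless $\star$ or a reset is drawn. By (8),
$$U(1,v_1,2s\Lambda^{-r},z)\ge1-\delta-\alpha-\beta .$$
Since $|2s-1|\le1$, changing the register to $\Lambda^{-r}$ lowers $U$ by at most $\delta$. The resulting state is the successor of $\mathbf q(v_1,1)$. A second application of (8) gives
$$\frac1\lambda\ge U(\mathbf q(0,1))\ge1-2\delta-\alpha-(M+1)\beta\ge1-2\delta-\frac2C .$$
In this application the low rounds may pass through either $r+1$ or $\star$. All of the resulting paths have the same length and avoid the target, so (8) holds with their total probability.

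If $1-1/\lambda\ge4/C$, it follows that $\delta\ge1/C$. Thus $L_V/\lambda\ge L_U\ge\Lambda^r/C$. Finally, the decrease condition at the initial state forces $\epsilon\le1$, so the cost is at least $L_V$.

**Item 3** Follow (7) from $\mathbf q(v_1,1)$ for as long as no middle query occurs. By induction on $t\ge1$, the $t$-th subsequent query is $\mathbf q(w_t,2^{-t})$, where $w_t-h2^{-t}$ is the position of an earlier low query and $w_t+h2^{-t}$ is the position of an earlier high query. Indeed, $w_1=v_1-h/2$. After that, a low query moves the position to the midpoint of the upper half of this interval, and a high query moves it to the midpoint of the lower half.

Suppose that one of the first $m$ of these queries is middle. At most $M+m$ rounds precede it, and at most $m$ of them are high. Success then requires a reset in one of these rounds, or $\star$ in one of the high rounds. This has probability at most $(M+m)\beta+m\alpha\le2/C$, contrary to the assumption.

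Hence the induction reaches $t=m+1$. It gives a low and a high query whose positions differ by $h2^{-m}$ and whose registers differ by at most $\Lambda^{-r}$. Their actions differ by more than $1/3$, so
$$L_\pi\ge\frac1{3(2^{-m}+\Lambda^{-r})}\ge\frac16\min\{2^m,\Lambda^r\}.$$

**Item 4** We already checked that $V_1\le1$ throughout location $0$. If some query is middle, the policy fails surely from it. Otherwise, since the box is connected, either all queries are low or all are high. In the first case the target is never reached. In the second case the policy fails surely from every query with $v=0$. $\square$

**Proof of Remark 2** The unsafe state $(1,0,\Lambda^{-r},1/3)$ is at distance $7/3$ from the initial state, so $\lambda-1\le\frac73L_V$. A reset from $(r+1,0,0,1)$ is a step of length at least $3$ under every policy, so $\Delta\ge3$. Hence $N=0$.

A logarithmic RASM is a function $V'$ for which $e^{V'}$ satisfies the initial and safety conditions and decreases in expectation at non-target states with $e^{V'}<\lambda$ [10]. The proof of item 2 applies to $U=\min\{1,e^{V'}/\lambda\}$, and $L_U\le L_{V'}$. $\square$
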